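# DENSITY ESTIMATION FOR A DIFFUSION ON THE TORUS UNDER FEEDBACK OF BOUNDED POWER

Claude

*Autonomous unpublished manuscript*

An unknown uniformly elliptic diffusion on the $d$-dimensional torus, with bounded drift and Lipschitz noise coefficient, is observed up to time $T$. The observer may add a feedback input of fixed, arbitrarily small mean power. We show that the stationary density of the undisturbed process can then be estimated at a given point with mean squared error $O(\log^3T/T)$, in every dimension.

Sharper results hold for $d\geq3$, constant isotropic noise and densities of smoothness $s$, if either the drift is a gradient and $s>1$, or $s$ is a non-integer larger than $1+d/2$. The minimax risk is then asymptotic to an explicit multiple of $\log^2T/T$. If the $p$th power of the input is charged and the target is a $k$-dimensional subtorus, with $k+p\neq d$, the minimax rates are governed by the effective dimension $\min(d,k+p)$.

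*AMS subject classifications.* Primary 62G07, 62M05; secondary 60J60, 93E12.

*Key words and phrases.* Density estimation, diffusion process, recursive estimate, input design, exact minimax risk, Hardy's inequality.

## 1. Introduction

Banon (1978) proposed to identify a nonlinear stochastic system by estimating its stationary density from one continuous record. Nguyen (1979) proved almost sure convergence for a class of weighted recursive kernel estimates under Rosenblatt's condition $G_2$. Both authors work on the line, where a mean squared error of order $1/T$ was later shown to be attainable for diffusions (Castellana and Leadbetter (1986), Kutoyants (2004)). In dimension $d\geq 3$, for a density of smoothness $s$, the error at a point is of order $T^{-2s/(2s+d-2)}$ (Dalalyan and Reiss (2007), Strauch (2018)). No estimate does better (Amorino and Gloter (2021)).

These results concern an observer who only watches. In identification one is usually allowed to excite the system with an input of limited power. The design of such inputs has long been studied for models with finitely many parameters; see Mehra (1974) and Mania, Jordan and Recht (2022). Christensen, Strauch and Trottner (2021) use density estimates to learn a control. We ask the converse question: how much can a control improve the estimate of the density that the system has when left alone? We know of no earlier minimax result on this question. There are two obstacles to any gain. Holding the process within distance $h$ of a point takes power of order $h^{-2}$, and the density at that point depends on the dynamics everywhere.

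We show that, on the torus, bounded power removes the dimension from the rate. Theorem 1 gives a recursive, almost surely convergent estimate with mean squared error $O(\log^3T/T)$. It needs only uniform ellipticity, a bounded drift and a Lipschitz noise coefficient.

Theorems 2 and 3 assume $d\geq3$, constant isotropic noise, and either a gradient drift with $s>1$ or an arbitrary drift with non-integer $s>1+d/2$. Theorem 2 treats input energies $\mathcal E=O(T)$. Up to the order $\mathcal E_*=T^{2s/(2s+d-2)}$, energy does not improve the rate. Beyond that order the minimax risk, over all feedback inputs and all estimates, is asymptotic to
$$\frac{F^2(2s+d-2)^2}{2s^2}\,\frac{\log^2(\mathcal E/\mathcal E_*)}{\mathcal E},$$
where $F$ is the supremum of the densities in the class. Theorem 3 gives the rates for the density and the drift on a $k$-dimensional subtorus when the $p$th power of the input is charged and $k+p\neq d$.

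The tools have earlier sources. The estimate of Section 2 uses the splitting method of simulation (Kahn and Harris (1951), Huber and Kim (1996)), with steering in place of the copying of particles. For gradient drifts, the estimate of Section 3 is umbrella sampling (Torrie and Valleau (1977)), whose weight was optimized for a fixed observable by Chak, Lelièvre, Stoltz and Vaes (2023). For other drifts we use a one-step correction in the manner of Le Cam. The lower bounds apply the supersolution proof of Hardy's inequality (see Fitzsimmons (2000)) to an arbitrary controlled path.

## 2. Almost sure convergence of a recursive estimate

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, and let $|z|$ be the distance from $z$ to $0$. Spatial integrals without limits are over $\mathbb T$. We observe
$$dX_t=(b(X_t)+u_t)\,dt+\sqrt2\,\sigma(X_t)\,dW_t. \tag{1}$$
The model $(b,\sigma)$ is an unknown member of a known class. We write $f$ for the invariant density when $u=0$, and assume that $X_0$ has density $f$.

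An *input* $u$ is a progressively measurable function of the path and of an independent random seed. The function is the same for all models in the class, and for each of them (1) must have a weak solution which is unique in law. The *energy* of the input is $E\int_0^T|u_t|^2dt$. An *estimate* is a function of the path and the seed. The letters $C,c$ denote positive constants depending only on the class and on fixed parameters.

In this section $d\geq1$, and the class $\mathcal D$ consists of the models with $b$ measurable, $|b|\leq M$, $\sigma$ $M$-Lipschitz and $M^{-1}I\leq\sigma\sigma^\top\leq MI$. The generator of the undisturbed process can be written in divergence form with bounded coefficients. Hence (Aronson (1968)) there is $\alpha\in(0,\frac12]$ such that its transition operators $P_t$ have densities satisfying, for $0<t\leq2$,
$$p_t(y,z)\leq Ct^{-d/2}e^{-|y-z|^2/(Ct)},\qquad p_1(y,z)\geq c, \tag{2}$$
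$$|p_t(y,z)-p_t(y',z')|\leq Ct^{-(d+1)/2}(|y-y'|+|z-z'|)^\alpha . \tag{3}$$
Thus $c\leq f\leq C$ and $f$ is $\alpha$-Hölder. By Doeblin's argument,
$$|p_t(y,z)-f(z)|\leq Ce^{-ct},\qquad t\geq1. \tag{4}$$

Fix $x\in\mathbb T$ and put
$$Q_j(z)=2^{jd}e^{-2^j|z-x|},\qquad g_j=1+Q_j .$$
Note that $c\leq\int Q_j\leq C$. Let $B$ be a large constant. A *cycle of depth* $L\geq1$ has three steps.

(a) Apply no input for a time $BL^2$. Let $\nu_0$ be the unit mass at the position reached.

(b) For $j=0,\dots,L-1$, draw a Poisson point process $y_1,\dots,y_{N_j}$ with intensity $g_j\nu_j$ (points may repeat). For each $i$ in turn, steer the process towards $y_i$ by Lemma 1 of the appendix, with accuracy $\varepsilon=2^{-(2d+1)L/\alpha}$. Then apply no input for a time $4^{-j}$, and record the position $z_i$. Put $\nu_{j+1}=\sum_i\delta_{z_i}/g_j(y_i)$.

(c) Return $Y=\nu_L(Q_L)/\int Q_L$.

Let $N=\sum_jN_j$ be the number of steerings in the cycle.

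**PROPOSITION 1.** *Given the past at the end of step* (a),
$$EY^2\leq CL,\qquad EN\leq CL,\qquad EN^2\leq CL^3,$$
*and the energy of the cycle is at most $C_0L^2$. These constants do not depend on $B$. If $B$ is large enough then, given the past at the start of the cycle, $|EY-f(x)|\leq C2^{-\alpha L}$.*

PROOF. Condition on everything that precedes the steering towards $y_i$. By Lemma 1 and (3), the density of $z_i$ differs from $p_{4^{-j}}(y_i,\cdot)$ by at most $\delta=C2^{-dL}$, uniformly.

Let $l\leq L$ and $0\leq\varphi\leq g_l$. Put $V_l=\varphi$ and $V_j=P_{4^{-j}}V_{j+1}$ for $j<l$. Then $V_j=P_t\varphi$ for some $t\in[4^{-j},2\cdot4^{-j}]$. For such $t$, (2) gives $p_t(y,z)\leq CQ_j(y)e^{2^j|z-x|}$. Also $\int e^{2^j|z-x|}Q_l(z)\,dz\leq C$, because $j<l$. This proves the first inequality in
$$V_j\leq Cg_j,\qquad P_{4^{-j}}(V_{j+1}^2)\leq Cg_j^2 .$$
The second follows from the first, from (2), and from $g_{j+1}(z)\leq2^dg_j(y)e^{2^j|y-z|}$.

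Let $\mu_i$ be the conditional mean of $V_{j+1}(z_i)$. Since $\int V_{j+1}\leq C$, we have $|\mu_i-V_j(y_i)|\leq C\delta$. Since $\delta\int V_{j+1}^2\leq C$, the conditional second moment of $V_{j+1}(z_i)$ is at most $Cg_j(y_i)^2$. Write
$$\nu_{j+1}(V_{j+1})-\nu_j(V_j)=\Big[\sum_i\frac{V_j(y_i)}{g_j(y_i)}-\nu_j(V_j)\Big]+\sum_i\frac{V_{j+1}(z_i)-\mu_i}{g_j(y_i)}+\sum_i\frac{\mu_i-V_j(y_i)}{g_j(y_i)} .$$
Given the earlier levels, the first two terms are centered, with second moments at most $C\nu_j(g_j)$. The third is bounded in absolute value by $C\delta\nu_{j+1}(1)$.

The total mass $\nu_j(1)$ is a martingale starting at $1$, whose increments have conditional variance $\nu_j(1/g_j)\leq\nu_j(1)$. Hence $E\nu_j(1)^2\leq j+1$. Summing the decomposition over $j$, with expectations conditional on the past at the end of (a), we get
$$|E\nu_l(\varphi)-\nu_0(V_0)|\leq C\delta L . \tag{5}$$
Since $V_0\leq C$, the choice $\varphi=g_l$ gives $E\nu_l(g_l)\leq C$ for every $l\le L$. Orthogonality of the centered terms at different levels now gives
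$$E\nu_l(\varphi)^2\leq C+CL+C\delta^2L^3\leq CL .$$
In particular $EY^2\leq CL$, $EN_j\leq C$ and $EN_j^2\leq CL$. The bounds on $N$ follow. So does the bound on the energy, since each steering costs at most $CL$.

Finally take $l=L$ and $\varphi=Q_L$. If the cycle starts at $y$, the mean of $\nu_0(V_0)$ is $P_tQ_L(y)$ for some $t\geq BL^2$. The last assertion follows from (4), (5) and the Hölder continuity of $f$. $\square$

Now run cycles one after another, the $n$th having depth $L_n=\lceil\alpha^{-1}\log_2(n+1)\rceil$ and output $Y_n$. Let $f_t(x)$ be the running average of the outputs available at time $t$, truncated to the known range of $f$. Before the first output, give it any value in that range. Like Nguyen's estimates, it is a recursive weighted kernel estimate with decreasing bandwidth.

**THEOREM 1.** *Let $d\geq1$, $x\in\mathbb T$ and $\kappa>0$. If $B$ is large enough then, for every model in $\mathcal D$ and all $t\geq2$,*
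$$E\int_0^t|u_r|^2dr\leq\kappa t,\qquad E(f_t(x)-f(x))^2\leq C\,\frac{\log^3t}{t}.$$
*Moreover, for every $\eta>0$, $f_t(x)-f(x)=o(t^{-1/2}\log^{2+\eta}t)$ almost surely.*

PROOF. A cycle spends energy before time $t$ only if its step (a) has ended by then. The total length of these steps is at most $t$. By Proposition 1 the energy up to time $t$ is at most $C_0t/B$, so it suffices to take $B\geq C_0/\kappa$.

The duration of cycle $n$ lies between $BL_n^2$ and $BL_n^2+2N$. Its conditional mean is at most $CL_n^2$ and its conditional variance is at most $CL_n^3$. Put $n(t)=\lfloor ct/\log^2t\rfloor$ with $c$ small. By Chebyshev's inequality, at least $n(t)$ cycles are complete at time $t$, except with probability $C\log t/t$. By the strong law for martingales, this also holds almost surely for all large $t$.

By Proposition 1, $\sum_{i\leq n}(Y_i-f(x))=M_n+O(\log n)$, where $M_n$ is a martingale whose $n$th increment has variance $O(\log n)$. Doob's inequality on dyadic blocks gives
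$$E\sup_{n\geq n(t)}(M_n/n)^2\leq C\log t/n(t)$$
for large $t$. This proves the bound in quadratic mean. The martingale convergence theorem and Kronecker's lemma give $M_n=o(n^{1/2}\log^{1+\eta}n)$ almost surely, which proves the last assertion. $\square$

## 3. Estimates under a concentrating input

From now on $d\geq3$ and $\sigma=I$. The class $\mathcal C$ is one of the following.

- $\mathcal G$: the drifts $b=\nabla\log f$ with $\|\log f\|_{C^s}<M$, where $s>1$.
- $\mathcal B$: all drifts with $\|b\|_{C^{s-1}}<M$, where $s>1+d/2$ is not an integer.

In $\mathcal B$ too, $\log f$ is bounded in $C^s$, by (2) and Schauder's estimates for $\Delta f=\operatorname{div}(bf)$. Let $F=\sup_{\mathcal C}f(0)$. By translation invariance, $f\leq F$ everywhere.

For an integer $0\leq k\leq d$ let $S=\{z:z_{k+1}=\dots=z_d=0\}$ and $m=d-k$. Thus $S=\{0\}$ when $k=0$. For $0<h\leq\frac18$ put
$$\varrho(z)=(\operatorname{dist}(z,S)^2+h^2)^{1/2},\qquad w=1+\lambda\varrho^{-a}. \tag{6}$$
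Here $a\in(0,m)$ is fixed and $0\leq\lambda\leq1$. When $m=0$ we take $\lambda=0$ and $w=1$. Let $\omega$ be the area of the unit sphere of $\mathbb R^d$, and write $\|\cdot\|$ for the root mean square.

**PROPOSITION 2.** *Let $p\geq1$ and $\varepsilon>0$. For $T$ large and $h\geq1/T$, there are an input and estimates $\hat f,\hat b$ such that, for all models in $\mathcal C$ and all $x\in S$, with $r=|z-x|+h$,*
$$\Big(E\int_0^T|u_t|^pdt\Big)^{1/p}\leq(1+\varepsilon)\Big(FT\int|\nabla w|^pw^{1-p}\Big)^{1/p}+C(\lambda T)^{1/p}, \tag{7}$$
$$\|\hat f(x)-f(x)\|\leq(1+\varepsilon)(1+C\lambda)\Big(\frac{2F}{\omega^2T}\int\frac{1+Ch/r+Cr}{r^{2d-2}\,w}\,dz\Big)^{1/2}+C(h^s+T^{-1/2}), \tag{8}$$
$$\|\hat b(x)-b(x)\|\leq C\Big(\frac1T\int\frac{dz}{r^{2d}\,w}\Big)^{1/2}+C(h^{s-1}+T^{-1/2}). \tag{9}$$

PROOF. Let $K$ be smooth and supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. Put $K_h=h^{-d}K(\cdot/h)$. Convolution with $K_h$ changes $f$ by $O(h^s)$, and changes $\nabla f$ and $b$ by $O(h^{s-1})$. All final estimates are truncated to the ranges known for the class. An event of probability $O(1/T)$ therefore contributes $O(T^{-1/2})$ to (8) and (9).

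Let $G$ solve $\Delta G=\delta_0-1$ on $\mathbb T$. Then $\nabla G(z)=z/(\omega|z|^d)+O(1)$ and $|D^2G(z)|\leq C|z|^{-d}$. For $\varphi=f$ or $\varphi=1$ we have
$$\begin{aligned}|\nabla G*(K_h(x-\cdot)\varphi)|(z)&\leq\varphi(x)\,\omega^{-1}r^{1-d}(1+Ch/r+Cr),\\ |\nabla G*(\partial_iK_h(x-\cdot)\varphi)|(z)&\leq Cr^{-d}.\end{aligned} \tag{10}$$
For $|z-x|\leq2h$ this follows by integrating $|\nabla G|$ over a ball of radius $3h$. For $|z-x|>2h$, replace $\nabla G(z-y)$ by $\nabla G(z-x)$, with an error $O(hr^{-d})$. Then use $K_h*\varphi(x)=\varphi(x)+O(h)$ and $\partial_iK_h*\varphi(x)=O(1)$.

*The class $\mathcal G$.* Take $u_t=\nabla\log w(X_t)$. The process is reversible with invariant density $fw/Z$, where $Z=\int fw\leq1+C\lambda$. Since $w\geq1$, the expectation of a nonnegative functional is at most $Z$ times its stationary value. This gives (7). Define
$$\hat f(x)=\Big[\int_0^T\frac{dt}{w(X_t)}\Big]^{-1}\int_0^T\frac{K_h(x-X_t)}{w(X_t)}\,dt .$$
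Then $\hat f(x)-K_h*f(x)=A_1/A_2$, where $A_1$ and $A_2$ are the time averages of $(K_h(x-\cdot)-K_h*f(x))/w$ and $1/w$.

By Lemma 2, $|\nabla G*(f-fw/Z)|\leq Cw$. Lemma 3 then gives $E(A_2-1/Z)^2\leq C/T$. Hence $1/A_2\leq(1+\varepsilon)Z$, except with probability $C/T$. Lemma 3 applied to $A_1$, together with (10) and $f(x)^2/f(z)\leq F(1+Cr)$, gives (8).

The same argument with $\partial_iK_h$ bounds the error of $\nabla\hat f(x)$ by the right side of (9). Banon's estimate $\hat b=\nabla\hat f/\hat f$, with numerator and denominator truncated, therefore satisfies (9).

*The class $\mathcal B$.* Put $n=T/\log T$ and $\delta=T^{-1/4}$. Apply no input on $[0,2n]$. From the path on $[0,n]$ compute the estimate $\tilde b\in\mathcal B$ of Lemma 4. Let $\tilde f$ be its invariant density and let $\tilde\gamma=\tilde b-\nabla\log\tilde f$, so that $\operatorname{div}(\tilde f\tilde\gamma)=0$. On $[2n,T]$ apply the feedback
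$$u=\nabla\log w+(1/w-1)\tilde\gamma .$$

Let $e=b-\tilde b$. The event $\|e\|_\infty>\delta$ has probability smaller than any power of $T$, and $|u|\leq C\lambda T^{d+1}$. Its contribution is thus absorbed by the last terms of (7)–(9). We condition on a path up to time $n$ for which $\|e\|_\infty\leq\delta$.

After time $2n$ the total drift is $\nabla\log(\tilde fw)+\tilde\gamma/w+e$. By Lemma 5 its invariant density is $q\tilde fw/Z$, where now $Z=\int\tilde fw$ and $\|q-1\|_\infty\leq C\delta$. The same lemma with $w=1$ gives $\|f/\tilde f-1\|_\infty\leq C\delta$. By (4), the conditional density of $X_{2n}$ is therefore at most $(1+o(1))Z$ times the invariant density. Up to this factor we may compute in the stationary regime. Inequality (7) follows from Minkowski's inequality and $\int(1-1/w)^pw\leq\int(w-1)\leq C\lambda$.

For a bounded vector field $v$ put
$$A(v)=\frac{Z}{T-2n}\int_{2n}^T\frac{v}{\tilde fw}(X_t)\cdot\big(dX_t-\tilde b(X_t)dt-u_tdt\big).$$
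This is the sum of a stochastic integral against $W$ and a time average. The stochastic integral has variance
$$\frac{2Z}{T-2n}\int\frac{q|v|^2}{\tilde fw}.$$
The time average has mean $\int q\,v\cdot e$. By the Poincaré inequality in Lemma 5, its variance is at most $C\delta^2$ times the last display. For the actual process we obtain
$$\Big\|A(v)-\int v\cdot e\Big\|\leq(1+o(1))Z\Big(\frac2T\int\frac{|v|^2}{\tilde fw}\Big)^{1/2}+C\delta^2\int|v| . \tag{11}$$

Let $U$ solve $\Delta U+\tilde b\cdot\nabla U=K_h(x-\cdot)-K_h*\tilde f(x)$, and put $v=-\tilde f\nabla U$. By Lemma 6 and (10),
$$|\nabla U|\leq\omega^{-1}r^{1-d}(1+Ch/r+Cr),$$
so $\int|v|\leq C$. Integrating the equation for $U$ against $f$ gives
$$K_h*f(x)-K_h*\tilde f(x)=-\int f\,e\cdot\nabla U=\int v\cdot e+O(\delta^2).$$
By (11) and $\tilde f\leq F$, the estimate $\hat f(x)=K_h*\tilde f(x)+A(v)$ satisfies (8).

For the drift, let $v_i$ be $K_h(x-\cdot)$ times the $i$th coordinate vector. By (11), the estimate $\hat b_i(x)=K_h*\tilde b_i(x)+A(v_i)$ satisfies (9). $\square$

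## 4. Time spent near the target

The next two propositions limit what any input can do. Let $\chi$ be a smooth radial function, $0\leq\chi\leq1$, equal to $1$ on $\{|z|\leq\frac18\}$ and to $0$ on $\{|z|\geq\frac14\}$.

**PROPOSITION 3.** *Let $k=0$ and $T\geq1$. Consider a model in $\mathcal C$ and an input of energy at most $\mathcal E$. For $\lambda>0$ and $0<h\leq R\leq\frac18$,*
$$(d-2)\Big(E\int_0^T\big(\varrho^{-2}1_{\{\varrho\leq R\}}\big)(X_t)\,dt\Big)^{1/2}\leq\Theta\big(\sqrt{\mathcal E}+C\sqrt{\lambda T}\big),$$
*where $\Theta=1+R^{1/2}+R^{d-2}/\lambda$.*

PROOF. For $a>0$ and $|z|\leq\frac14$,
$$\Delta\varrho^{-a}=-a(d-2-a)\varrho^{-a-2}-a(a+2)h^2\varrho^{-a-4}.$$
Put $g=\chi\,(\varrho^{2-d}+\varrho^{5/2-d})$. The Laplacian of $\varrho^{5/2-d}$ is at most $-c\varrho^{1/2-d}$, which dominates $|b\cdot\nabla g|\leq C\varrho^{1-d}$ when $\varrho$ is small. Hence
$$\Delta g+b\cdot\nabla g\leq C-d(d-2)h^2\varrho^{-d-2}1_{\{\varrho\leq R\}} .$$
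Let $V=1+\lambda g$ and
$$H=|\nabla\log V|^2+d(d-2)\lambda h^2\varrho^{-d-2}V^{-1}1_{\{\varrho\leq R\}},\qquad J=E\int_0^TH(X_t)\,dt .$$
Itô's formula and the Cauchy–Schwarz inequality give
$$0\leq E\log V(X_T)\leq E\log V(X_0)+C\lambda T+\sqrt{\mathcal EJ}-J .$$
Since $E\log V(X_0)\leq\lambda\int gf\leq C\lambda$, we get $\sqrt J\leq\sqrt{\mathcal E}+C\sqrt{\lambda T}$.

On $\{\varrho\leq R\}$ we have $V\leq\Theta\lambda\varrho^{2-d}$ and $|\nabla V|\geq(d-2)\lambda|z|\varrho^{-d}$. On this set, therefore,
$$H\geq(d-2)^2\Theta^{-2}(|z|^2+h^2)\varrho^{-4}=(d-2)^2\Theta^{-2}\varrho^{-2}. \qquad\square$$

**PROPOSITION 4.** *Let $p\geq1$, $k+p\neq d$, $D=\min(d,k+p)$ and $h=T^{-1/(2s+D-2)}$, with $T$ large. Suppose that $b=0$ and $E\int_0^T|u_t|^pdt\leq\kappa T$. Then there is $x\in S$ such that*
$$E\int_0^T1_{\{|X_t-x|\leq h\}}dt\leq CTh^D. \tag{12}$$
*If $k+p<d$, the point can be chosen so that*
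$$E\int_0^T(|X_t-x|^2+h^2)^{-D/2}dt\leq CT. \tag{13}$$

PROOF. Let $y$ denote the last $m$ coordinates of $z$. We first show that
$$E\int_0^T\varrho(X_t)^{-q}dt\leq CT\qquad\text{if }1\leq q<m\text{ and }q\leq p. \tag{14}$$
Put $\varphi=\chi(y)\int_1^{\varrho}t^{1-q}dt$. Where $|y|<\frac18$ we have $\nabla\varphi=y\varrho^{-q}$. It follows that
$$\Delta\varphi\geq(m-q)\varrho^{-q}-C,\qquad|\nabla\varphi|\leq C\varrho^{1-q},\qquad|\varphi|\leq h^{1-q}\leq T .$$
By Young's inequality, $|u\cdot\nabla\varphi|\leq\frac12(m-q)\varrho^{-q}+C(1+|u|^p)$. Itô's formula for $\varphi$ now gives (14).

Suppose that $k+p<d$. The average of $(|z-x|^2+h^2)^{-D/2}$ over $x\in S$ is at most $C\varrho(z)^{-p}$. So (14) with $q=p$ gives (13) for some $x$, and (13) implies (12).

Suppose that $k+p>d$. By averaging over $x\in S$, it suffices to show that the expected time spent in $\{|y|\leq h\}$ is at most $CTh^m$. This is trivial for $m=0$.

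For $m\geq1$, let $\chi_h(y)=\chi(y/(8h))$. Let $\varphi$ be the mean zero solution of $\Delta\varphi=\chi_h-\int\chi_h$ on the $m$-dimensional torus. The Green function there has gradient $O(|y|^{1-m})$, so $|\nabla\varphi|\leq Ch^m\varrho^{1-m}$ and $|\varphi|\leq C$. By Itô's formula,
$$E\int_0^T\chi_h(X_t)\,dt\leq C+CTh^m+Ch^mE\int_0^T|u_t|\,\varrho(X_t)^{1-m}dt .$$
The last expectation is at most $CT$. This is clear if $m=1$. If $m\geq2$ it follows from Hölder's inequality and (14) with $q=(m-1)p/(p-1)$, which is less than $m$ because $p>m$. Since $Th^m\geq1$, the proof is complete. $\square$

## 5. The minimax risk

We shall compare models by Girsanov's theorem. For a given input, the law of the observations under $b_1$ has the following density with respect to their law under $b_0$:
$$\frac{f_1}{f_0}(X_0)\exp\Big(\frac1{\sqrt2}\int_0^T(b_1-b_0)(X_t)\cdot dW_t-\frac14\int_0^T|b_1-b_0|^2(X_t)\,dt\Big). \tag{15}$$
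Here $f_i$ is the invariant density of $b_i$, and $W$ is the driving noise under $b_0$.

Let $\mathcal R(T,\mathcal E)=\inf\sup_{\mathcal C}E(\hat f-f(0))^2$. The infimum is over all estimates and all inputs whose energy is at most $\mathcal E$ for every model in $\mathcal C$. Recall that $\mathcal E_*=T^{2s/(2s+d-2)}$.

**THEOREM 2.** *Let $d\geq3$ and let $\mathcal C$ be $\mathcal G$ or $\mathcal B$. Let $T\to\infty$ and $\mathcal E=O(T)$.*

(i) *If $\mathcal E=O(\mathcal E_*)$, then $\mathcal R(T,\mathcal E)\asymp1/\mathcal E_*$.*

(ii) *If $\mathcal E/\mathcal E_*\to\infty$, then*
$$\mathcal R(T,\mathcal E)\sim\frac{F^2(2s+d-2)^2}{2s^2}\,\frac{\log^2(\mathcal E/\mathcal E_*)}{\mathcal E}.$$

PROOF. Take $k=0$. In case (ii) put
$$\Lambda=\frac{\log\mathcal E}{2s}-\frac{\log(T/\mathcal E)}{d-2}=\frac{2s+d-2}{2s(d-2)}\log\frac{\mathcal E}{\mathcal E_*}.$$
Then $\Lambda\to\infty$, and the claim is that $\mathcal R\sim2F^2(d-2)^2\Lambda^2/\mathcal E$.

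*Upper bounds.* For (i), use Proposition 2 with $\lambda=0$ and $h=T^{-1/(2s+d-2)}$. For (ii), use it with $p=2$, $a=d-2$,
$$h=\mathcal E^{-1/(2s)},\qquad\lambda=\frac{\mathcal E}{(1+2\varepsilon)^2(d-2)^2F\omega\Lambda T}.$$
Then $\lambda\to0$, and $R=\lambda^{1/(d-2)}$ satisfies $\log(R/h)=\Lambda-O(\log\Lambda)$. We have
$$|\nabla w|^2/w\leq(d-2)^2\min(\lambda\varrho^{-d},\lambda^2\varrho^{2-2d}),\qquad w\geq\max(\lambda r^{2-d},1).$$
Split the integrals at $|z|=R$. The integral in (7) is at most $(d-2)^2\lambda(\omega\log(R/h)+C)$, so the energy is at most $\mathcal E$ for large $T$. The integral in (8) is at most $(\omega\log(R/h)+C)/\lambda$. Moreover $h^{2s}+1/T=O(1/\mathcal E)$. The risk is therefore at most
$$(1+o(1))(1+\varepsilon)^2\frac{2F\Lambda}{\omega\lambda T}=(1+o(1))(1+\varepsilon)^2(1+2\varepsilon)^2\,\frac{2F^2(d-2)^2\Lambda^2}{\mathcal E}.$$
Let $\varepsilon\to0$.

*Lower bounds.* Fix $b_0\in\mathcal C$, with density $f_0$, and put $\gamma_0=b_0-\nabla\log f_0$. In $\mathcal G$ we have $\gamma_0=0$. Let $\Phi$ be smooth, with $\Phi=0$ on $(-\infty,0]$, $0\leq\Phi'\leq1$, and $\Phi'=1$ on $[1,\infty)$. For $h\leq R\leq\frac18$, to be chosen, put
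$$\psi=\Phi(\log(R/\varrho)),\qquad b_\theta=b_0+\theta\nabla\psi+(e^{-\theta\psi}-1)\gamma_0 . \tag{16}$$
Since $\operatorname{div}(f_0\gamma_0)=0$, the invariant density $f_\theta$ of $b_\theta$ is proportional to $f_0e^{\theta\psi}$.

The derivatives of $\psi$ of order $i\geq1$ are $O(h^{-i})$, so $\|\psi\|_{C^s}\leq Ch^{-s}$. The class is defined by a strict inequality. Hence there is $c_0>0$, depending on $b_0$, such that $b_\theta\in\mathcal C$ for $|\theta|\leq\tau=c_0h^s$. Also
$$\partial_\theta f_\theta(0)=f_\theta(0)\Big(\psi(0)-\int\psi f_\theta\Big),\qquad\int(\psi+\psi^2)\leq CR^d .$$

On the support of $\psi$ we have $|\nabla\psi|\leq1/\varrho$ and $\psi\leq R/\varrho$. Thus $|\partial_\theta b_\theta|\leq(1+CR)\varrho^{-1}1_{\{\varrho\leq R\}}$. By (15) and Proposition 3, the Fisher information satisfies
$$I(\theta)=\operatorname{Var}_\theta\psi(X_0)+\frac12E_\theta\int_0^T|\partial_\theta b_\theta|^2(X_t)\,dt\leq C+\frac{(1+CR)^2\Theta^2(\sqrt{\mathcal E}+C\sqrt{\lambda T})^2}{2(d-2)^2}$$
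for every $\lambda>0$. The van Trees inequality (Gill and Levit (1995)), with prior $\tau^{-1}\cos^2(\pi\theta/(2\tau))$, shows that for every estimate
$$\sup_{|\theta|\leq\tau}E_\theta(\hat f-f_\theta(0))^2\geq\frac{(\inf_\theta\partial_\theta f_\theta(0))^2}{\sup_\theta I(\theta)+\pi^2/\tau^2}, \tag{17}$$
provided that the infimum is positive.

For (i), take $h=T^{-1/(2s+d-2)}$, $\log(R/h)=2$ and $\lambda=R^{d-2}$. The numerator of (17) is at least $c$, and the denominator is at most $C\mathcal E_*$.

For (ii), take $\lambda=\varepsilon^2\mathcal E/T$ and choose $h$ so that $\tau=1/(\varepsilon\sqrt{\mathcal E})$. Take $R=c_\varepsilon(\mathcal E/T)^{1/(d-2)}$. Since $\mathcal E=O(T)$, the constant $c_\varepsilon$ can be chosen so that $R\le\frac18$ and $\Theta\leq1+\varepsilon$. Then $\psi(0)=\Lambda+O(1)$ and $\tau\|\psi\|_\infty\to0$.

The numerator of (17) is thus $(1+o(1))f_0(0)^2\Lambda^2$. For large $T$ the denominator is at most $(1+C\varepsilon)\mathcal E/(2(d-2)^2)$, with $C$ independent of $\varepsilon$. Let $\varepsilon\to0$, and then let $f_0(0)\to F$. $\square$

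**COROLLARY.** *Under the hypotheses of Theorem 2, for every fixed power $\kappa>0$,*
$$\mathcal R(T,\kappa T)\sim\frac{F^2(d-2)^2}{2s^2\kappa}\,\frac{\log^2T}{T}.$$
*Since $\mathcal D$ contains a class $\mathcal B$, the bound in quadratic mean of Theorem 1 is optimal for $d\geq3$ up to one factor $\log t$.*

We turn to other costs and larger targets. A single input must now serve all points of $S$.

**THEOREM 3.** *Let $d\geq3$ and let $\mathcal C$ be $\mathcal G$ or $\mathcal B$. Let $\kappa>0$, $p\geq1$, $k+p\neq d$ and $D=\min(d,k+p)$. Take infima over all estimates and all inputs with $E\int_0^T|u_t|^pdt\leq\kappa T$ throughout $\mathcal C$. Then, as $T\to\infty$,*
$$\inf\sup_{\mathcal C}\sup_{x\in S}E(\hat f(x)-f(x))^2\asymp\begin{cases}T^{-1},&D<2,\\ T^{-1}\log^2T,&D=2,\\ T^{-2s/(2s+D-2)},&D>2,\end{cases}$$
*and in all three cases*
$$\inf\sup_{\mathcal C}\sup_{x\in S}E|\hat b(x)-b(x)|^2\asymp T^{-2(s-1)/(2s+D-2)}.$$

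PROOF. Let $h=T^{-1/(2s+D-2)}$.

*Upper bounds.* If $k+p>d$, use Proposition 2 with $w=1$. If $k+p<d$, use it with
$$a=m-p+\eta,\qquad\lambda=c\Big/\int_h^1t^{-1-\eta}dt .$$
Here $\eta=\frac12\min(D-2,1)$ for the density and $\eta=\frac12$ for the drift. In both cases $0<a<m$. We have
$$\int|\nabla w|^pw^{1-p}\leq C\lambda\int\varrho^{-m-\eta}\leq Cc,$$
so by (7) the input is admissible when $c$ is small.

For $x\in S$ we have $w\geq\lambda r^{-a}$, and $a=d-D+\eta$. The integral in (8) is therefore at most $C\lambda^{-1}\int_h^1t^{1-D+\eta}dt$. This is of order $1$, $\log^2(1/h)$ or $h^{2-D}$, according as $D<2$, $D=2$ or $D>2$. With $\eta=\frac12$, the integral in (9) is at most $C\lambda^{-1}\int_h^1t^{-1-D+\eta}dt\leq Ch^{-D}$. The upper bounds follow.

*Lower bounds.* Fix an input and let $x$ be the point given by Proposition 4. We compare $b=0$ with $b_\theta=\theta\nabla\psi$, whose density is proportional to $e^{\theta\psi}$. Both belong to $\mathcal C$ if $\|\theta\psi\|_{C^s}$ is small. By (15), the Kullback–Leibler divergence of the first law from the second is at most
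$$2\|\theta\psi\|_\infty+\tfrac14\theta^2E_0\int_0^T|\nabla\psi|^2(X_t)\,dt .$$
If this stays bounded, Le Cam's two-point argument bounds the risk below by a constant times the squared difference of the two values to be estimated. We make three choices.

First take $\psi=\Psi((\cdot-x)/h)$ and $\theta=ch^s$. Here $\Psi$ is smooth and supported in the unit ball, with $\Psi(0)\neq0$ and $\nabla\Psi(0)\neq0$. By (12) the divergence is at most $C+CTh^{2s+D-2}\leq C$. The densities at $x$ differ by order $h^s$ and the drifts by order $h^{s-1}$. This settles the drift in all cases, and the density when $D>2$.

If $D=2$, take $\psi=\Phi(\log(1/(8\varrho_x)))$, where $\varrho_x(z)=(|z-x|^2+h^2)^{1/2}$, and $\theta=ch^s=cT^{-1/2}$. The divergence is bounded by (13), and the densities at $x$ differ by order $T^{-1/2}\log T$.

If $D<2$, take $\psi(z)=\cos2\pi(z_1-x_1)$ and $\theta=cT^{-1/2}$. $\square$

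**REMARK.** In the range $h\ll|X_t|\ll R$, the optimal input of Theorem 2 is close to $-(d-2)X_t/|X_t|^2$. It makes $|X_t|$ behave like the radial part of a planar Brownian motion. Since $\lambda\to0$, it changes the invariant law by only $o(1)$ in total variation. At the other extreme, when $S$ is the whole torus, Theorem 3 shows that feedback does not improve the rate. Castro, Willett and Nowak (2005) found the same for active regression over Hölder classes.

Two cases are not settled here: the last logarithmic factor for the class $\mathcal D$, and the boundary $k+p=d$ in Theorem 3.

## APPENDIX

**LEMMA 1.** *Let $y\in\mathbb T$ and $0<\varepsilon<\frac12$. There is an input, acting for a time less than $1$, with the following property. For every model in $\mathcal D$ and every starting point, its energy is at most $C\log(1/\varepsilon)$, and the final position $y'$ satisfies $E|y'-y|^2\leq C\varepsilon^2$.*

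PROOF. Let $\xi_t$ be a continuous lift of $X_t-y$ to $\mathbb R^d$ with $|\xi_0|\leq\sqrt d$. On $[0,1-\varepsilon^2]$ use the Brownian bridge drift $u_t=-\xi_t/(1-t)$. Then
$$\frac{\xi_t}{1-t}=\xi_0+\int_0^t\frac{b(X_r)\,dr+\sqrt2\,\sigma(X_r)\,dW_r}{1-r}.$$
Hence $E|u_t|^2\leq C/(1-t)$ and $E|\xi_t|^2\leq C(1-t)$. $\square$

**LEMMA 2.** *Uniformly in $h$ and $\lambda$, the weights* (6) *satisfy $\int w\leq1+C\lambda$ and $|\nabla G|*w\leq Cw$. There is $\zeta>2$ such that*
$$\inf_{t\in\mathbb R}\|\varphi-t\|_{L^\zeta(w)}\leq C\|\nabla\varphi\|_{L^2(w)},\qquad\varphi\in H^1(\mathbb T). \tag{18}$$

PROOF. Extend $\varrho$ periodically to $\mathbb R^d$. The average of $\varrho^{-a}$ over a ball of center $z$ and radius $t$ is at most $C\varrho(z)^{-a}$. For $t\leq\varrho(z)/2$ this holds because $\varrho$ is $1$-Lipschitz. For larger $t$ it holds because the average of $\operatorname{dist}(\cdot,S)^{-a}$ is at most $C\min(t,1)^{-a}$, as $a<m$.

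This gives the first two assertions, since $|\nabla G|$ has an integrable, radially decreasing majorant. It also shows that $w$ is a Muckenhoupt $A_1$ weight, hence an $A_2$ weight, with bounded constant. For such weights, Fabes, Kenig and Serapioni (1982) prove (18) on Euclidean balls. Apply their result to a ball containing the unit cube. $\square$

**LEMMA 3.** *Let $b=\nabla\log f\in\mathcal G$ and $u_t=\nabla\log w(X_t)$. If $\varphi$ is bounded and $\int\varphi fw=0$, then*
$$E\Big(\frac1T\int_0^T\varphi(X_t)\,dt\Big)^2\leq\frac2T\int\frac{|\nabla G*(\varphi fw)|^2}{fw}.$$

PROOF. Let $\rho=fw/Z$ and $v=\nabla G*(\varphi fw)$, so that $\operatorname{div}v=Z\varphi\rho$. By the spectral theorem, as in Kipnis and Varadhan (1986), the stationary value of the left side is at most
$$\frac2T\sup_g\Big(2\int\varphi g\rho-\int|\nabla g|^2\rho\Big).$$
Integrating by parts and completing the square bounds this by $2(TZ)^{-1}\int|v|^2/(fw)$. The initial density $f$ is at most $Z\rho$, which gives the claim. $\square$

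**LEMMA 4.** *From the undisturbed path on $[0,n]$, $n=T/\log T$, one can compute $\tilde b\in\mathcal B$ such that $P(\|\tilde b-b\|_\infty>T^{-1/4})$ decreases faster than any power of $T$, uniformly over $\mathcal B$.*

PROOF. Put $\beta=s-1$, $\ell=n^{-1/(2\beta+d)}$ and $t=T^{-1/4}/\log T$. Since $\beta>d/2$, we have $\ell^\beta=o(t)$, and $n\ell^dt^2$ grows at least like a positive power of $T$. Let
$$\bar f(x)=\frac1n\int_0^nK_\ell(x-X_r)\,dr,\qquad\bar g(x)=\frac1n\int_0^nK_\ell(x-X_r)\,dX_r .$$
Their means are within $C\ell^\beta$ of $f(x)$ and $b(x)f(x)$.

The density $f$ satisfies a Poincaré inequality with a uniform constant. So Bernstein's inequality holds (Lezaud (2001)): for bounded $\varphi$ and $y>0$,
$$P\Big(\Big|\frac1n\int_0^n\varphi(X_r)dr-\int\varphi f\Big|>y\Big)\leq2\exp\Big(-\frac{cny^2}{\|\varphi\|_2^2+y\|\varphi\|_\infty}\Big).$$
Apply it with $y=t$ to $K_\ell(x-\cdot)$, to $K_\ell(x-\cdot)b_i$ and to $\ell^dK_\ell(x-\cdot)^2$. The last choice bounds the bracket of the martingale part of $n\bar g(x)$ by $Cn\ell^{-d}$, so the exponential martingale inequality applies to that part. We obtain
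$$|\bar f(x)-f(x)|+|\bar g(x)-b(x)f(x)|\leq Ct$$
at all points of a grid of mesh of order $1/n$, except with probability $Cn^d\exp(-cn\ell^dt^2)$.

Let $\tilde b$ minimize the maximum of $|\bar g-\bar f\tilde b|$ on the grid, over a finite $1/n$-net of $\mathcal B$ in the uniform norm. The members of $\mathcal B$ are uniformly Lipschitz and $f\geq c$. Hence $\|\tilde b-b\|_\infty\leq Ct$ outside the exceptional event. $\square$

**LEMMA 5.** *Let $\rho$ be a Lipschitz probability density with $cw\leq\rho\leq Cw$. Let $j$ be a bounded divergence-free field, and let $e$ be a measurable field with $\|e\|_\infty\leq\delta$. For $\delta$ small, the generator $\Delta+(\nabla\log\rho+j/\rho+e)\cdot\nabla$ has invariant density $q\rho$ with $\|q-1\|_\infty\leq C\delta$. This density satisfies a Poincaré inequality with a uniform constant. Consequently the stationary average of a function $\varphi$ over a time $T$ has variance at most $CT^{-1}\int\varphi^2q\rho$.*

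PROOF. The drift is bounded, so $q$ is bounded and belongs to $H^1$. For all $\varphi\in H^1$,
$$\int(\rho\nabla q-qj-q\rho e)\cdot\nabla\varphi=0 .$$
Take $\varphi=(q-t)_+$. The term in $j$ vanishes, since $q\nabla(q-t)_+$ is a gradient. With $\mu(t)=\int_{\{q>t\}}\rho$, we get
$$\|\nabla(q-t)_+\|_{L^2(\rho)}\leq\delta\|q\|_\infty\,\mu(t)^{1/2}.$$
Let $t_0$ be a median of $q$ under $\rho$. For $t\geq t_0$ the function $(q-t)_+$ vanishes on a set of measure at least $\frac12$. So (18) gives
$$(t'-t)\,\mu(t')^{1/\zeta}\leq C\delta\|q\|_\infty\,\mu(t)^{1/2},\qquad t'>t\geq t_0 .$$
Since $\zeta>2$, De Giorgi's iteration along $t_i=t_0+C'\delta\|q\|_\infty(1-2^{-i})$, with $C'$ large, gives $\mu(t_i)\to0$. Thus $q\leq t_0+C'\delta\|q\|_\infty$. The lower bound is symmetric.

As $\int q\rho=1$, we obtain $\|q-1\|_\infty\leq C\delta$. The Poincaré inequality follows from (18). It makes the semigroup contract centered functions exponentially in $L^2(q\rho)$, which gives the variance bound. $\square$

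**LEMMA 6.** *Let $\tilde b\in\mathcal B$ have invariant density $\tilde f$, and let $\Delta U+\tilde b\cdot\nabla U=K_h(x-\cdot)-K_h*\tilde f(x)$. Then, with $r=|z-x|+h$,*
$$|\nabla U-\nabla G*K_h(x-\cdot)|(z)\leq Cr^{2-d}.$$

PROOF. Put $U_0=G*K_h(x-\cdot)$ and $U_{i+1}=-G*(\tilde b\cdot\nabla U_i)$. Convolution with $|z|^{1-d}$ maps $r^{-t}$ to $O(r^{1-t})$ if $1<t<d$, and to $O(1)$ if $t<1$. By (10), $|\nabla U_0|\leq Cr^{1-d}$. By induction, for $1\leq i\leq d$,
$$|\nabla U_i|\leq Cr^{2-d}\qquad\text{and}\qquad|\nabla U_i|\leq C(1+r^{i+1/2-d}).$$
In particular $\nabla U_d$ is bounded.

The remainder $U'=U-\sum_{i=0}^dU_i$ solves
$$\Delta U'+\tilde b\cdot\nabla U'=\int\tilde f\,\tilde b\cdot\nabla U_d-\tilde b\cdot\nabla U_d,$$
and the right side is bounded. By (4), $U'$ has bounded oscillation. The elliptic $W^{2,q}$ estimate with $q>d$ then bounds $\nabla U'$. $\square$

## REFERENCES

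[1] AMORINO, C. and GLOTER, A. (2021). Minimax rate of estimation for invariant densities associated to continuous stochastic differential equations over anisotropic Hölder classes. arXiv:2110.02774.

[2] ARONSON, D. G. (1968). Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* **22** 607–694.

[3] BANON, G. (1978). Nonparametric identification for diffusion processes. *SIAM J. Control Optim.* **16** 380–395.

[4] CASTELLANA, J. V. and LEADBETTER, M. R. (1986). On smoothed probability density estimation for stationary processes. *Stochastic Process. Appl.* **21** 179–193.

[5] CASTRO, R., WILLETT, R. and NOWAK, R. (2005). Faster rates in regression via active learning. *Adv. Neural Inf. Process. Syst.* **18**.

[6] CHAK, M., LELIÈVRE, T., STOLTZ, G. and VAES, U. (2023). Optimal importance sampling for overdamped Langevin dynamics. arXiv preprint.

[7] CHRISTENSEN, S., STRAUCH, C. and TROTTNER, L. (2021). Learning to reflect: a unifying approach for data-driven stochastic control strategies. arXiv:2104.11496.

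[8] DALALYAN, A. and REISS, M. (2007). Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probab. Theory Related Fields* **137** 25–47.

[9] FABES, E. B., KENIG, C. E. and SERAPIONI, R. P. (1982). The local regularity of solutions of degenerate elliptic equations. *Comm. Partial Differential Equations* **7** 77–116.

[10] FITZSIMMONS, P. J. (2000). Hardy's inequality for Dirichlet forms. *J. Math. Anal. Appl.* **250** 548–560.

[11] GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

[12] HUBER, G. A. and KIM, S. (1996). Weighted-ensemble Brownian dynamics simulations for protein association reactions. *Biophys. J.* **70** 97–110.

[13] KAHN, H. and HARRIS, T. E. (1951). Estimation of particle transmission by random sampling. *Nat. Bur. Standards Appl. Math. Ser.* **12** 27–30.

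[14] KIPNIS, C. and VARADHAN, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* **104** 1–19.

[15] KUTOYANTS, Y. A. (2004). *Statistical Inference for Ergodic Diffusion Processes*. Springer.

[16] LEZAUD, P. (2001). Chernoff and Berry–Esséen inequalities for Markov processes. *ESAIM Probab. Statist.* **5** 183–201.

[17] MANIA, H., JORDAN, M. I. and RECHT, B. (2022). Active learning for nonlinear system identification with guarantees. *J. Mach. Learn. Res.* **23**.

[18] MEHRA, R. K. (1974). Optimal input signals for parameter estimation in dynamic systems: survey and new results. *IEEE Trans. Automat. Control* **19** 753–768.

[19] NGUYEN, H. T. (1979). Density estimation in a continuous-time stationary Markov process. *Ann. Statist.* **7** 341–348.

[20] STRAUCH, C. (2018). Adaptive invariant density estimation for ergodic diffusions over anisotropic classes. *Ann. Statist.* **46** 3451–3480.

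[21] TORRIE, G. M. and VALLEAU, J. P. (1977). Nonphysical sampling distributions in Monte Carlo free-energy estimation: umbrella sampling. *J. Comput. Phys.* **23** 187–199.
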